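# A SHORT PROOF OF STRASSER'S EFFICIENCY THEOREM FOR INCIDENTAL NUISANCE PARAMETERS

Claude

*Autonomous unpublished manuscript*

Strasser (1996a) proved that the efficiency bound of a full mixture model also holds for permutation-invariant estimators under strongly equidistributed, nonrandom nuisance parameters. We give a short proof of this theorem and of its companion for random nuisance parameters. The asymptotic admissibility theorem behind the original argument is replaced by Markov's inequality for a truncated hyperbolic cosine loss. The limit theory for nonidentically distributed observations is replaced by conditioning an i.i.d. sample on an event of positive limiting probability. Differentiability in the nuisance parameter is weakened to a Lipschitz condition.

*Key words and phrases.* Incidental parameters, mixture models, asymptotic admissibility, permutation invariance, Hellinger distance.

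## 1. Introduction

We begin with the problem, its history and the two ideas on which our proof rests.

Let $\Theta\subseteq\mathbb R^p$ be open, and let $P_{\vartheta,\eta}$, for $\vartheta\in\Theta$ and $\eta\in\Lambda$, be probability measures on $(\Omega,\mathscr A)$ with densities $p_{\vartheta,\eta}$ relative to a $\sigma$-finite measure $\mu$. Each observation has its own unknown value of $\eta$. Fix $\theta\in\Theta$ and a sequence of estimators $\kappa_n\colon\Omega^n\to\mathbb R^p$, and put $T_n=\sqrt n(\kappa_n-\theta)$. Let $\mathscr W$ consist of the bounded continuous loss functions whose level sets $\{W\le c\}$ are convex and symmetric about zero. For $s\in\mathbb R^p$, $y\in\Lambda^n$ and $W\in\mathscr W$, write

$$
P_{n,s,y}=\bigotimes_{i=1}^nP_{\theta+s/\sqrt n,\,y_i},\qquad R_n(W,s,y)=\int W(T_n-s)\,dP_{n,s,y}.\tag{1.1}
$$

Throughout, $n$ is taken large enough for such expressions to be defined.

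If the $y_i$ are sampled independently from an unknown law $\Gamma$, the observations are i.i.d. from a mixture. The efficiency bound $\beta(W)$ of that model is classical [Pfanzagl and Wefelmeyer (1982); Bickel, Klaassen, Ritov and Wellner (1993)], but it concerns only averages of the risks (1.1). Bickel and Klaassen (1986) treated individual nuisance sequences under a regularity condition on the estimators. Pfanzagl (1993) showed that unrestricted estimators can be superefficient along individual sequences. Strasser (1996a) replaced regularity by permutation invariance, for the following arrays in $\Lambda=(0,1)$.

**DEFINITION 1.2.** For $y\in(0,1)^n$ let

$$
\alpha_n^y(u)=\sqrt n\Big(\frac1n\sum_{i=1}^n1\{y_i\le u\}-u\Big),\qquad 0\le u\le1.
$$

An array with rows $\eta_n\in(0,1)^n$ is *strongly equidistributed* if each row has distinct entries and the sequence $(\alpha_n^{\eta_n})$ is relatively compact in the Skorokhod space $D[0,1]$. We write $\mathscr T$ for the class of these arrays.

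Strasser's main result, his Theorem 3.4, can be summarized as follows.

> (1.3) A permutation-invariant estimator sequence whose risks are asymptotically at most $\beta(W)$, for all $s$, all $W$ and all arrays in $\mathscr T$, has the efficient linear expansion and the efficient normal limit along every array in $\mathscr T$. In particular, its risks converge to $\beta(W)$.

This is Theorem 3.7 below. His result for random nuisance parameters, his Theorem 2.13, is obtained on the way as Theorem 2.9.

The original proof imports an asymptotic admissibility theorem from Strasser (1994), in the line of Le Cam (1953) and Hájek (1972). It then establishes local asymptotic normality for non-i.i.d. arrays indexed by $L^2(0,1)$, a contiguity theorem on the symmetric $\sigma$-fields, and a central limit theorem for such arrays by truncation. We need none of these four results.

Our first idea is to let the loss depend on the alternative. To see it in the simplest case, let $Z\sim\mathscr N(h,1)$, and suppose that an estimator $T$ of $h$ is no worse than $Z$ for any $h$ and any loss in $\mathscr W$. By monotone convergence the same holds for the loss $\cosh(hx)$. Hence

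$$
E_0e^{h(Z-T)}=e^{-h^2/2}E_he^{-h(T-h)}\le 2e^{-h^2/2}E_h\cosh\big(h(T-h)\big)\le2.\tag{1.4}
$$

Letting $h\to\pm\infty$ gives $T=Z$ almost surely. Section 2 carries out this computation directly in the mixture model.

The second idea is to condition. With probability bounded away from zero, the empirical process of a uniform sample lies in a given small ball. Any two rows with empirical processes in that ball give a permutation-invariant statistic nearly the same law. So a fixed row can be replaced by a random row conditioned on the ball. Since an efficient estimator is asymptotically independent of the empirical process of the nuisance parameters, the conditioning does not affect its limit law. This is the content of Section 3.

Apart from elementary facts about weak convergence, we quote only Le Cam's lemmas for smooth i.i.d. models and Donsker's theorem. They are stated in Section 4, together with three standard lemmas, which we prove.

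**REMARK 1.5.** We keep three steps from Strasser (1996a): the use of tightness to pass from $\mathscr T$ to random arrays, the averaging argument in Theorem 2.9, and the comparison of rows through their order statistics.

The two ideas above also have antecedents. Excluding superefficiency by a change of measure to a single alternative goes back to Bahadur (1964); see also Duchi and Ruan (2018). The cancellation in (1.4) resembles the one in Bickel's characteristic-function proof of the convolution theorem [see Bickel, Klaassen, Ritov and Wellner (1993), Section 2.3], which assumes regular estimators. Deducing conditional limit laws from joint ones by equicontinuity is a known method [Steck (1957); Sweeting (1989)].

In later work, Strasser (1996b) obtains the mixture bound for perturbation-symmetric estimators, a class closely related to the permutation-invariant ones. Han and Niles-Weed (2024) prove contiguity of randomly permuted products to i.i.d. products under conditions on $\chi^2$ divergences. We use neither result.

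**REMARK 1.6.** Strasser's two main theorems are proved here in full, and we use their hypothesis that the risk bound holds for all $W\in\mathscr W$. We do not reprove his side remark that a single loss suffices when $p=1$, or his auxiliary theorem on mutual contiguity.

## 2. The bound for random nuisance parameters

In this section $\Lambda$ is any measurable space and $\Gamma$ is a probability measure on it. As usual for mixture models, densities and scores are taken jointly measurable in $(\omega,\eta)$.

**CONDITION 2.1.** For each $\eta$, the map $\vartheta\mapsto\sqrt{p_{\vartheta,\eta}}\in L^2(\mu)$ is continuously differentiable. The Fisher information matrices $I(\vartheta,\cdot)$, $\vartheta\in\Theta$, are uniformly $\Gamma$-integrable.

Let $Y\sim\Gamma$, and let $X$ have conditional law $P_{\theta,Y}$ given $Y$. Let $l=l(X,Y)$ be the score for $\vartheta$ at $\theta$, written as a column vector. Denote by $\mathscr K$ the set of bounded measurable functions $k$ on $\Lambda$ with $\int k\,d\Gamma=0$.

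For $s\in\mathbb R^p$ and $k\in\mathscr K$, let $\mathbb P_{n,s,k}$ be the law of $n$ i.i.d. pairs $(X_i,Y_i)$ with

$$
Y_i\sim(1+k/\sqrt n)\Gamma,\qquad X_i\mid Y_i\sim P_{\theta+s/\sqrt n,\,Y_i}.
$$

We write $\mathbb E_{n,s,k}$ for its expectation and put $\mathbb P_n=\mathbb P_{n,0,0}$. Estimators depend on the $X_i$ only. By Lemma 4.3, Le Cam's Theorem 4.1 applies to the pairs, with score $s^Tl+k(Y)$. It also applies to the $X_i$ alone, with score

$$
g_{s,k}(X)=E\big(s^Tl+k(Y)\mid X\big).
$$

The efficient score $l^*(X)$ is obtained by subtracting from each component of $E(l\mid X)$ its projection on the $L^2$-closure of $\{E(k(Y)\mid X):k\in\mathscr K\}$. Allowing all centered $k\in L^2(\Gamma)$ gives the same closure.

**CONDITION 2.2.** The matrix $E(l^*l^{*T})$ is nonsingular.

This is all we need of Strasser's identifiability assumption, and the bound cannot be defined without it. Put

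$$
A=\big(E\,l^*l^{*T}\big)^{-1},\qquad K=Al^*,\qquad Z_n=\frac1{\sqrt n}\sum_{i=1}^nK(X_i),\qquad\beta(W)=\int W\,d\mathscr N(0,A).
$$

Thus $A$ and $K$ are Strasser's $A^*(\theta)$ and $K_\theta^*$. Since scores are centered, the definition of the projection gives

$$
E\,KK^T=A,\qquad E\,Kl^T=\mathrm{Id},\qquad E\,K(X)f(Y)=0\quad\text{for all bounded measurable }f.\tag{2.3}
$$

If $s=Aa$, then $a^TK=s^Tl^*$, and therefore

$$
\inf_{k\in\mathscr K}E\big(g_{s,k}-a^TK\big)^2=0.\tag{2.4}
$$

**THEOREM 2.5.** *Assume Conditions 2.1 and 2.2, and suppose that*

$$
\limsup_{n\to\infty}\mathbb E_{n,s,k}W(T_n-s)\le\beta(W)\qquad\text{for all }s\in\mathbb R^p,\ k\in\mathscr K,\ W\in\mathscr W.\tag{2.6}
$$

*Then*

$$
T_n-Z_n\to0\quad\text{in }\mathbb P_n\text{-probability}.\tag{2.7}
$$

*Moreover, $T_n\Rightarrow\mathscr N(s,A)$ under $\mathbb P_{n,s,k}$ for all $s$ and $k$, and the risks in (2.6) converge to $\beta(W)$.*

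PROOF. Fix $a\in\mathbb R^p$ and $k\in\mathscr K$. Put

$$
s=Aa,\qquad v=a^TAa=a^Ts,\qquad g=g_{s,k},\qquad V_n=\exp(v/2-a^TT_n).
$$

Let $L_n$ be the likelihood ratio of $(X_1,\dots,X_n)$ for $\mathbb P_{n,s,k}$ against $\mathbb P_n$. For $M>0$ the loss

$$
W_M(x)=\min\{M,\ 2e^{-v/2}\cosh(a^Tx)\}
$$

belongs to $\mathscr W$. (Subtracting $W_M(0)$, if losses are required to vanish at zero, does not affect (2.6).) It satisfies $\beta(W_M)\le2$ and $W_M(T_n-s)\ge\min\{M,V_n\}$. For $b>0$, Markov's inequality therefore gives

$$
\begin{aligned}
\mathbb P_n(L_nV_n\ge b)&\le\mathbb P_n(L_nM<b)+\mathbb P_n\big(L_nW_M(T_n-s)\ge b\big)\\
&\le\mathbb P_n(L_n<b/M)+b^{-1}\,\mathbb E_{n,s,k}W_M(T_n-s).
\end{aligned}
$$

By Theorem 4.1, $\log L_n$ converges in law to a finite random variable. Letting $n\to\infty$ and then $M\to\infty$, we obtain

$$
\limsup_{n\to\infty}\mathbb P_n(L_nV_n\ge b)\le2/b.\tag{2.8}
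$$

The expansion in Theorem 4.1 also shows that

$$
\log(L_nV_n)=a^T(Z_n-T_n)+D_n+o_{\mathbb P_n}(1),
$$

where

$$
D_n=\frac1{\sqrt n}\sum_{i=1}^n(g-a^TK)(X_i)+\frac{v-Eg^2}2.
$$

The second moment of $D_n$ is $\delta(k)=E(g-a^TK)^2+(v-Eg^2)^2/4$, whatever $n$ is. For any real $c$, (2.8) with $b=e^{c-2}$ and the bound $\mathbb P_n(|D_n|>1)\le\delta(k)$ yield

$$
\limsup_{n\to\infty}\mathbb P_n\big(a^T(Z_n-T_n)\ge c\big)\le2e^{2-c}+\delta(k).
$$

The left side does not involve $k$. Since $v=E(a^TK)^2$, (2.4) gives $\inf_k\delta(k)=0$, so the term $\delta(k)$ can be dropped. The remaining bound does not depend on $a$. Take $a=\pm me_j$, where $e_j$ is a coordinate vector, and $c=m\varepsilon$. Letting $m\to\infty$ proves (2.7).

By Theorem 4.1 and (2.3), $Z_n\Rightarrow\mathscr N(s,A)$ under $\mathbb P_{n,s,k}$. By contiguity, (2.7) holds under these measures too. The other assertions follow. □

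**THEOREM 2.9** [Strasser (1996a), Theorem 2.13]. *Assume Conditions 2.1 and 2.2, and suppose that*

$$
\Gamma^n\{y:R_n(W,s,y)\ge\beta(W)+\varepsilon\}\to0\qquad\text{for all }s\in\mathbb R^p,\ W\in\mathscr W,\ \varepsilon>0.\tag{2.10}
$$

*Then (2.6) and all conclusions of Theorem 2.5 hold. Furthermore, $R_n(W,s,\cdot)\to\beta(W)$ in $\Gamma^n$-probability for all $s$ and $W$.*

PROOF. The variables $\Delta_n=R_n(W,s,(Y_1,\dots,Y_n))-\beta(W)$ are uniformly bounded, and

$$
\mathbb E_{n,s,k}\Delta_n=\mathbb E_{n,s,k}W(T_n-s)-\beta(W).
$$

By (2.10) and contiguity, $\mathbb E_{n,s,k}\Delta_n^+\to0$, which gives (2.6). Theorem 2.5 then gives $\mathbb E_{n,s,0}\Delta_n\to0$. Since $|\Delta_n|=2\Delta_n^+-\Delta_n$, we conclude that $\mathbb E_{n,s,0}|\Delta_n|\to0$. □

## 3. The bound for nonrandom nuisance parameters

Now let $\Lambda=(0,1)$, and let $\Gamma=\lambda$ be Lebesgue measure. One further assumption is needed.

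**CONDITION 3.1.** There is a constant $C$ such that, for all $\vartheta$ in a neighborhood of $\theta$ and all $\eta,\eta'\in(0,1)$,

$$
\big\|\sqrt{p_{\vartheta,\eta}}-\sqrt{p_{\vartheta,\eta'}}\big\|_{L^2(\mu)}\le C|\eta-\eta'|.
$$

**REMARK 3.2.** Strasser assumes that $(\vartheta,\eta)\mapsto\sqrt{p_{\vartheta,\eta}}\in L^2(\mu)$ has a uniformly continuous derivative. As all assertions are local, we may replace $\Theta$ by a ball around $\theta$. A uniformly continuous map on the bounded convex set $\Theta\times(0,1)$ is bounded, so his assumption implies Conditions 2.1 and 3.1. It also provides jointly measurable versions of the root densities and their derivatives, because these are continuous $L^2(\mu)$-valued functions of $\eta$.

The next theorem carries the expansion (2.7) over to a fixed array and identifies the limit law at the same time. Let $Z\sim\mathscr N(0,A)$.

**THEOREM 3.3.** *Assume Conditions 2.1, 2.2 and 3.1. Let $(\kappa_n)$ be permutation invariant and satisfy (2.7). Then, for every $s\in\mathbb R^p$ and $(\eta_n)\in\mathscr T$,*

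$$
(T_n,Z_n)\Rightarrow(Z+s,Z+s)\quad\text{under }P_{n,s,\eta_n}.
$$

PROOF. We first consider random rows. Let $\alpha_n$ be the empirical process of $(Y_1,\dots,Y_n)$, as in Definition 1.2. Under $\mathbb P_{n,s,0}$ the $Y_i$ are uniform, so $\alpha_n$ converges in law to a Brownian bridge $B$. Apply Theorem 4.1 to the vector

$$
\big(K(X),\ 1\{Y\le u_1\}-u_1,\ \dots,\ 1\{Y\le u_m\}-u_m\big).
$$

By (2.3), the vector $(Z_n,\alpha_n(u_1),\dots,\alpha_n(u_m))$ has a normal limit whose first block is $\mathscr N(s,A)$ and is uncorrelated with the rest. The pairs $(Z_n,\alpha_n)$ are tight because both components are, and these finite-dimensional limits determine their limit law. By (2.7) and contiguity, it follows that

$$
(T_n,Z_n,\alpha_n)\Rightarrow(Z+s,Z+s,B)\quad\text{under }\mathbb P_{n,s,0},\qquad Z\text{ and }B\text{ independent}.\tag{3.4}
$$

Next we surround $\eta_n$ by a set of nearly equivalent rows. By relative compactness, it suffices to prove the theorem along subsequences on which $\alpha_n^{\eta_n}$ converges in $D[0,1]$, say to $\psi$. The jumps of $\alpha_n^{\eta_n}$ have size $n^{-1/2}$. Hence $\psi$ is continuous, the convergence is uniform, and $\psi(0)=\psi(1)=0$. Choose $\varepsilon>0$ with $\Pr(\|B-\psi\|_\infty=\varepsilon)=0$, which excludes only countably many values. Put

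$$
U=\{x\in D[0,1]:\|x-\psi\|_\infty<\varepsilon\},\qquad N_n=\{y\in(0,1)^n:\text{the }y_i\text{ are distinct and }\alpha_n^y\in U\}.
$$

For large $n$ we have $\eta_n\in N_n$.

Let $y,y'\in N_n$ have order statistics $y_{(i)}$ and $y'_{(i)}$. Since $\alpha_n^y(y_{(i)})=\sqrt n(i/n-y_{(i)})$, and likewise for $y'$,

$$
\sqrt n\,|y_{(i)}-y'_{(i)}|=\big|\alpha_n^y(y_{(i)})-\alpha_n^{y'}(y'_{(i)})\big|\le2\varepsilon+\big|\psi(y_{(i)})-\psi(y'_{(i)})\big|.\tag{3.5}
$$

In particular, $|y_{(i)}-y'_{(i)}|\le2(\varepsilon+\|\psi\|_\infty)/\sqrt n$. By uniform continuity of $\psi$, the right side of (3.5) is then at most $3\varepsilon$ for large $n$, uniformly in $i$, $y$ and $y'$.

Let $\varphi\colon\mathbb R^{2p}\to[-1,1]$ be continuous, and put

$$
H_n(y)=\int\varphi(T_n,Z_n)\,dP_{n,s,y}.
$$

Both $T_n$ and $Z_n$ are permutation invariant, so sorting $y$ does not change $H_n(y)$. Lemma 4.4 and Condition 3.1 give, for large $n$,

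$$
|H_n(y)-H_n(y')|\le2C\Big(\sum_{i=1}^n|y_{(i)}-y'_{(i)}|^2\Big)^{1/2}\le6C\varepsilon\qquad\text{for all }y,y'\in N_n.\tag{3.6}
$$

Finally we average over $N_n$. Because $\psi$ is continuous, the map $x\mapsto\|x-\psi\|_\infty$ is continuous on $D[0,1]$. Thus $U$ is a continuity set for the law of $B$, and $\Pr(B\in U)>0$ by Lemma 4.5. The independence in (3.4) yields

$$
\frac1{\lambda^n(N_n)}\int_{N_n}H_n\,d\lambda^n=\mathbb E_{n,s,0}\big(\varphi(T_n,Z_n)\mid\alpha_n\in U\big)\to E\varphi(Z+s,Z+s).
$$

By (3.6), $H_n(\eta_n)$ eventually differs from this average by at most $6C\varepsilon$. Since $\varepsilon$ can be taken arbitrarily small, $H_n(\eta_n)\to E\varphi(Z+s,Z+s)$. □

We can now prove the main theorem. By Remark 3.2, it applies under Strasser's assumptions.

**THEOREM 3.7** [Strasser (1996a), Theorem 3.4]. *Assume Conditions 2.1, 2.2 and 3.1. Let $(\kappa_n)$ be permutation invariant, and suppose that*

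$$
\limsup_{n\to\infty}R_n(W,s,\eta_n)\le\beta(W)\qquad\text{for all }s\in\mathbb R^p,\ W\in\mathscr W,\ (\eta_n)\in\mathscr T.\tag{3.8}
$$

*Then, for all such $s$, $W$ and $(\eta_n)$,*

$$
\sqrt n(\kappa_n-\theta)-\frac1{\sqrt n}\sum_{i=1}^nK(X_i)\to0\quad\text{in }P_{n,0,\eta_n}\text{-probability},\tag{3.9}
$$

$$
\sqrt n(\kappa_n-\theta)\Rightarrow\mathscr N(s,A)\quad\text{under }P_{n,s,\eta_n},\tag{3.10}
$$

$$
R_n(W,s,\eta_n)\to\beta(W).\tag{3.11}
$$

PROOF. Fix $s$, $W$ and $\delta\in(0,1)$. By Theorem 4.2 there is a compact set $S\subseteq D[0,1]$ such that

$$
M_n=\{y\in(0,1)^n:\text{the }y_i\text{ are distinct and }\alpha_n^y\in S\}
$$

satisfies $\lambda^n(M_n)\ge1-\delta$ for all $n$. From each $M_n$ choose a row whose risk is within $1/n$ of the supremum over $M_n$. These rows form an array in $\mathscr T$, so (3.8) gives

$$
\limsup_{n\to\infty}\ \sup_{y\in M_n}R_n(W,s,y)\le\beta(W).
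$$

As $\delta$ is arbitrary, (2.10) holds. Theorem 2.9 gives (2.7), and Theorem 3.3 then gives (3.9)–(3.11). □

**COROLLARY 3.12.** *Assume Conditions 2.1, 2.2 and 3.1, and let $(\kappa_n)$ be permutation invariant. Then (3.8) is equivalent to the mixture-model expansion (2.7). Moreover, if $\liminf R_n(W,s,\eta_n)<\beta(W)$ for one choice of $s$, $W$ and $(\eta_n)\in\mathscr T$, then $\limsup R_n(W,s,\eta_n)>\beta(W)$ for some such choice.*

PROOF. We have just seen that (3.8) implies (2.7), and Theorem 3.3 gives the converse. The last assertion holds because (3.8) implies (3.11). □

## 4. Auxiliary results

Everything in this section is standard and independent of the preceding proofs. For the first two statements, see van der Vaart [(1998), Theorem 7.2, Examples 6.5 and 6.7, and Theorem 19.3].

**THEOREM 4.1** (Le Cam). *Let $Q_t$ be probability measures whose densities satisfy $\sqrt{q_t}=(1+tg/2)\sqrt{q_0}+o(t)$ in $L^2$ as $t\to0$. Let $E$ denote expectation under $Q_0$. Then $Eg=0$, $Eg^2<\infty$ and, under $Q_0^n$,*

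$$
\log\prod_{i=1}^n\frac{q_{1/\sqrt n}}{q_0}(\xi_i)=\frac1{\sqrt n}\sum_{i=1}^ng(\xi_i)-\frac12Eg^2+o_P(1).
$$

*The sequences $(Q_{1/\sqrt n}^n)$ and $(Q_0^n)$ are mutually contiguous. For every vector-valued $h$ with $Eh=0$ and $E|h|^2<\infty$,*

$$
\frac1{\sqrt n}\sum_{i=1}^nh(\xi_i)\Rightarrow\mathscr N(E\,hg,\ E\,hh^T)\quad\text{under }Q_{1/\sqrt n}^n.
$$

**THEOREM 4.2** (Donsker). *If $y$ has law $\lambda^n$, then $\alpha_n^y$ converges in law in $D[0,1]$ to a Brownian bridge $B$. In particular, since $D[0,1]$ is Polish, these laws are uniformly tight.*

**LEMMA 4.3.** *Assume Condition 2.1, and let $s\in\mathbb R^p$ and $k\in\mathscr K$. The $\mu\otimes\Gamma$-densities $p_{\theta+ts,\eta}(\omega)(1+tk(\eta))$ satisfy the hypothesis of Theorem 4.1 with score $s^Tl+k$. Their marginals on $\Omega$ satisfy it with score $g_{s,k}$.*

PROOF. For each $\eta$, the remainder

$$
r_t(\eta)=\Big\|t^{-1}\big(\sqrt{p_{\theta+ts,\eta}}-\sqrt{p_{\theta,\eta}}\big)-\tfrac12s^Tl(\cdot,\eta)\sqrt{p_{\theta,\eta}}\Big\|^2_{L^2(\mu)}
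$$

tends to zero as $t\to0$. Writing the difference quotient as an average of derivatives, we get

$$
r_t(\eta)\le\tfrac12\int_0^1s^TI(\theta+uts,\eta)s\,du+\tfrac12s^TI(\theta,\eta)s.
$$

Averages of a uniformly integrable family are uniformly integrable, so $\int r_t\,d\Gamma\to0$. Also $\sqrt{1+tk}=1+tk/2+O(t^2)$ uniformly. The square roots $f_t$ of the joint densities therefore satisfy

$$
f_t=f_0+t\dot f+o(t)\quad\text{in }L^2(\mu\otimes\Gamma),\qquad\dot f=\tfrac12(s^Tl+k)f_0.
$$

This is the first assertion.

The square root of the marginal density at $\omega$ is $\|f_t(\omega,\cdot)\|_\Gamma$, the norm in $L^2(\Gamma)$. By the triangle inequality, it equals $\|f_0+t\dot f\|_\Gamma+o(t)$ in $L^2(\mu)$. The quotient $t^{-1}(\|f_0+t\dot f\|_\Gamma-\|f_0\|_\Gamma)$ is bounded in absolute value by $\|\dot f\|_\Gamma\in L^2(\mu)$. It vanishes where $\|f_0\|_\Gamma=0$, and elsewhere it converges to

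$$
\langle f_0,\dot f\rangle_\Gamma/\|f_0\|_\Gamma=\tfrac12g_{s,k}\|f_0\|_\Gamma.
$$

Dominated convergence gives the second assertion. □

**LEMMA 4.4.** *Let $P_i$ and $Q_i$ be probability measures with $\mu$-densities $p_i$ and $q_i$. For measurable $h$ with $|h|\le1$,*

$$
\Big|\int h\,d\bigotimes_{i=1}^nP_i-\int h\,d\bigotimes_{i=1}^nQ_i\Big|\le2\Big(\sum_{i=1}^n\|\sqrt{p_i}-\sqrt{q_i}\|_2^2\Big)^{1/2}.
$$

PROOF. Let $p$ and $q$ be the product densities. The Cauchy–Schwarz inequality gives $\|p-q\|_1\le2\|\sqrt p-\sqrt q\|_2$. With $\rho_i=\int\sqrt{p_iq_i}\,d\mu\in[0,1]$, we have

$$
\|\sqrt p-\sqrt q\|_2^2=2\Big(1-\prod_i\rho_i\Big)\le2\sum_i(1-\rho_i)=\sum_i\|\sqrt{p_i}-\sqrt{q_i}\|_2^2.\qquad\square
$$

**LEMMA 4.5.** *If $\psi$ is continuous on $[0,1]$ and $\psi(0)=\psi(1)=0$, then $\Pr(\|B-\psi\|_\infty<\varepsilon)>0$ for every $\varepsilon>0$.*

PROOF. Let $B_m$ and $\psi_m$ be the linear interpolants at the points $j/m$. By continuity, for large $m$ we have $\|\psi-\psi_m\|_\infty<\varepsilon/3$, and the event $\{\|B-B_m\|_\infty<\varepsilon/3\}$ has positive probability. So does the event $\{\|B_m-\psi_m\|_\infty<\varepsilon/3\}$, since $(B(j/m))_{0<j<m}$ is a nondegenerate normal vector.

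Each function $u\mapsto\operatorname{Cov}(B(u),B(j/m))$ is linear between grid points. Hence the jointly Gaussian processes $B-B_m$ and $B_m$ are uncorrelated, and the two events are independent. On their intersection, $\|B-\psi\|_\infty<\varepsilon$. □
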